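# Disbelief Measures Overfitting: A Linear Law for Agnostic Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The low-error selective strategy (LESS) abstains on a point when some hypothesis with at most $k$ more training mistakes than the empirical risk minimizer (ERM) labels it differently. Known bounds on its rejection rate either assume a Bernstein condition or do not vanish under noise. We show that this rate is governed by $\gamma$, the expected generalization gap of the ERM on $m$ examples. For every VC class and every distribution with a polylogarithmic disagreement coefficient, the expected rejected mass lies between $2k\gamma$ and $(2k+2)\gamma$, up to a remainder that is negligible for $k\le m\gamma/\mathrm{polylog}(m)$. About half of this mass consists of mistakes of the ERM. Nothing is assumed about the labels, both constants are attained, and the range of $k$ is optimal up to the polylogarithmic factor. The law gives the price of agreeing pointwise with the best classifier in hindsight when hindsight is $k$ examples away. The proof combines an exact identity for the level sets of the disbelief index with a new isolation lemma for VC classes.

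## 1. Introduction

How much does a selective classifier reject for each training mistake of slack, and what does it reject? Wiener and El-Yaniv (2015) define the *disbelief index* of a point as the increase in training error needed to reverse the ERM's prediction there. Their strategy, LESS, rejects points of small index. Its threshold is the slack of a uniform deviation bound, which makes accepted predictions agree with the true risk minimizer. Under a Bernstein condition and a bound on the disagreement coefficient, they prove that the rejected mass vanishes.

That threshold is large. At the sample size of their experiments it exceeds one, and their risk-coverage curves are traced with much smaller thresholds. A threshold of $k$ mistakes has a meaning of its own: it accepts exactly those predictions that no $k$ additional examples can overturn. The existing analysis says little about such thresholds. Without the Bernstein condition, the available bound is roughly the disagreement coefficient times the best achievable error (Gelbhart & El-Yaniv, 2019), which does not tend to zero.

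We determine the behavior of LESS at these thresholds. Let $\rho_k$ be the expected rejected mass, and let $\gamma$ be the expected test error of the ERM minus its expected training error. We prove (Theorem 9) that

$$2k\gamma-2\xi\;\le\;\rho_k\;\le\;(2k+2)\gamma+2\xi .$$

The disagreement coefficient appears only in the remainder $\xi$. When that coefficient is polylogarithmic, $\xi$ is negligible for all $k$ up to $m\gamma/\mathrm{polylog}(m)$. Each unit of slack then gives up a mass $\gamma$ of correct predictions and removes a mass $\gamma$ of mistakes. The class may be misspecified, and its risk minimizer need not be unique.

In particular, for linear classifiers of VC-dimension $d$ under a Gaussian mixture with *arbitrary* labels,

$$\rho_k\le O\big((k+1)\sqrt{d/m}\big)+(k+1)^2\,\mathrm{polylog}(m)/m .$$

The law also gives a range of thresholds in which the error on accepted points is below the error of the best hypothesis in the class. Wiener and El-Yaniv observed such an effect experimentally.

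Section 3 explains what a small threshold guarantees. Section 4 expresses the rejected mass exactly through generalization gaps of level sets of the disbelief index. These sets are unions or intersections of many error sets, so they could overfit much more than the ERM does. To rule this out, Section 5 shows that the low-error hypotheses form only $O(\log m)$ small clusters on average. Section 6 proves the law, and Section 7 examines its tightness.

## 2. Preliminary Definitions

Let $z_i=(x_i,y_i)$, $i\ge1$, be drawn i.i.d. from a distribution $P$ over $\mathcal X\times\{\pm1\}$. Write $S_n=(z_1,\dots,z_n)$, and let $P_n$ be its empirical measure. The learner observes $S_m$. We identify $A\subseteq\mathcal X$ with $A\times\{\pm1\}$.

Let $\mathcal F$ be a class of VC-dimension $d\ge1$. We take $\mathcal F$ to be countable, with a fixed enumeration. For halfspaces and rectangles, restricting to rational parameters preserves all labelings of finite sets, and hence preserves the disbelief index.

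The *error set* of $f$ is $e(f)\triangleq\{(x,y):f(x)\ne y\}$. Its risk is $R(f)\triangleq P(e(f))$ and its number of training mistakes is $L_n(f)\triangleq nP_n(e(f))$. Let $R^*\triangleq\inf_{\mathcal F}R$, and let $\hat f_n$ be the first minimizer of $L_n$ in the enumeration. Define

$$v_n\triangleq\mathbb E L_n(\hat f_n)/n,\qquad \bar R_n\triangleq\mathbb E R(\hat f_n),\qquad \gamma\triangleq\bar R_m-v_m .$$

For $n\le n'$, exchangeability gives $v_n\le\mathbb E L_n(\hat f_{n'})/n=v_{n'}$. Also $v_n\le R^*\le\bar R_n$, so $\gamma\ge0$.

The *empirical low-error set* with slack $k$ is

$$G_n(k)\triangleq\{f\in\mathcal F:L_n(f)\le L_n(\hat f_n)+k\}.$$

One example changes each difference $L_n(f)-L_n(f')$ by at most one. Therefore

$$G_n(k)\subseteq G_{n'}(k+|n-n'|).\tag{1}$$

For $G\subseteq\mathcal F$, let $DIS(G)$ be the set of points on which two members of $G$ disagree, and let $\Delta G\triangleq P(DIS(G))$. Let $\mathrm{dist}(f,f')\triangleq P(f\neq f')$, and let $B(f,r)$ be the closed ball in $\mathcal F$ for this distance. We use the disagreement coefficient (Hanneke, 2007) maximized over centers:

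$$\theta\triangleq\max\Big\{1,\ \sup_{f\in\mathcal F}\ \sup_{r>1/m}\frac{\Delta B(f,r)}r\Big\}.$$

It depends on $P$ only through the marginal on $\mathcal X$. The *star number* $s$ is the largest $t$ for which there are $x_1,\dots,x_t$ and $f_0,\dots,f_t\in\mathcal F$ such that, among these points, $f_i$ differs from $f_0$ exactly at $x_i$. One always has $d\le s$ and $\theta\le s$ (Hanneke & Yang, 2015).

Throughout, $k\ge0$ is an integer, and

$$\kappa\triangleq k+1,\qquad \ell\triangleq d\ln(em).$$

The letters $C,c$ denote positive absolute constants that may change from line to line.

**Theorem 1** (standard bounds). *Let $\mathcal B$ be a countable family of measurable sets.*

(a) (Bousquet, Boucheron, & Lugosi, 2004, Theorem 7.) *Suppose that $\mathcal B$ has at most $\Pi$ traces on any $2n$ points, and let $u=\ln(8\Pi/\delta)$. With probability at least $1-\delta$, every $A\in\mathcal B$ satisfies*
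$$|P(A)-P_n(A)|\le C\big(\sqrt{P(A)u/n}+u/n\big).$$

(b) (See Devroye & Lugosi, 2001.) *If $\mathcal B$ has VC-dimension at most $t$, where $t\ge1$, then $\mathbb E\sup_{A\in\mathcal B}|P(A)-P_n(A)|\le C\sqrt{t/n}$. In particular, $\gamma\le C\sqrt{d/m}$.*

(c) (Haussler, 1995.) *For $\epsilon\le1$, a subset of $\mathcal F$ with pairwise distances above $\epsilon$ has at most $e(d+1)(2e/\epsilon)^d$ members.*

## 3. LESS with a Finite Horizon

Strategy 1 is the strategy of Wiener and El-Yaniv (2015) with its threshold left free. By their Lemma 15, it rejects $x$ exactly when the disbelief index of $x$ is at most $k/m$.

> **Strategy 1** LESS($k$)
>
> **Input:** $S_m$, $k$
>
> **Output:** a classifier $f$ and a selection function $g$
>
> 1. Set $f=\hat f_m$.
> 2. Set $g(x)=0$ (reject) if $x\in DIS(G_m(k))$, and $g(x)=1$ otherwise.

Its expected rejected mass is $\rho_k\triangleq\mathbb E\Delta G_m(k)$. We split this into rejected mistakes and rejected correct predictions:

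$$\rho_k^-\triangleq\mathbb E P\big(DIS(G_m(k))\cap e(\hat f_m)\big),\qquad \rho_k^+\triangleq\rho_k-\rho_k^- .$$

Call $(f,g)$ *pointwise-competitive at horizon $k$* if, whichever $k$ or fewer labeled examples are appended to $S_m$, every ERM of the enlarged sample agrees with $f$ wherever $g=1$.

**Lemma 2.** *LESS($k$) is pointwise-competitive at horizon $k$. Every selective classifier with this property rejects all the points that LESS($k$) rejects.*

*Proof.* The argument for (1) applies to arbitrary appended examples, so every ERM of the enlarged sample lies in $G_m(k)$. Conversely, let $f'\in G_m(k)$ satisfy $f'(x)\ne\hat f_m(x)$. Append $k$ copies of $(x,f'(x))$. Each hypothesis that labels $x$ by $\hat f_m(x)$ now makes at least $L_m(\hat f_m)+k\ge L_m(f')$ mistakes, so some ERM labels $x$ by $f'(x)$. Appending nothing gives an ERM with the opposite label. □

Thus $\rho_k$ is the optimal rejection rate at horizon $k$. When the future examples are random, the same slack protects against a longer horizon.

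**Lemma 3.** *For every $n\ge1$, $\Pr\{\hat f_{m+n}\notin G_m(k)\}\le n\gamma/\kappa$. If $f^*\in\mathcal F$ minimizes the risk, then $\Pr\{f^*\notin G_m(k)\}\le m\gamma/\kappa$.*

*Proof.* We have $(m+n)v_{m+n}\le\mathbb E L_{m+n}(\hat f_m)=(m+n)v_m+n\gamma$. Hence

$$\mathbb E[L_m(\hat f_{m+n})-L_m(\hat f_m)]=m(v_{m+n}-v_m)\le n\gamma .$$

Likewise, $\mathbb E[L_m(f^*)-L_m(\hat f_m)]=m(R^*-v_m)\le m\gamma$. Apply Markov's inequality. □

## 4. Levels of Disbelief as Generalization Gaps

For a labeled example $z$, define the *signed disbelief*

$$M_n(z)\triangleq\min_{f:\,z\in e(f)}L_n(f)-\min_{f:\,z\notin e(f)}L_n(f),$$

where $\min\emptyset=\infty$. Then $|M_n(x,y)|/n$ is the disbelief index of $x$. Let $E_n(j)\triangleq\{z:M_n(z)\le j\}$. Directly from the definition, for $i\ge0$,

$$E_n(i)=\bigcup_{f\in G_n(i)}e(f),\qquad E_n(-i-1)=\bigcap_{f\in G_n(i)}e(f).\tag{2}$$

Consequently,

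$$\rho_k^+=\mathbb E P(E_m(k))-\bar R_m,\qquad \rho_k^-=\bar R_m-\mathbb E P(E_m(-k-1)).\tag{3}$$

For a random set $A$, write $\Gamma_n(A)\triangleq\mathbb E[P(A)-P_n(A)]$ for its generalization gap.

**Lemma 4** (shift identity). *For $n\ge2$ and $j\in\mathbb Z$, we have $z_n\in E_n(j)$ if and only if $z_n\in E_{n-1}(j-1)$. Therefore*
$$\mathbb E P(E_n(j))-\mathbb E P(E_{n-1}(j-1))=\Gamma_n(E_n(j)).$$

*Proof.* Appending $z_n$ raises the first minimum in $M_{n-1}(z_n)$ by one and leaves the second unchanged. This proves the first claim. By exchangeability, $\Pr\{z_n\in E_n(j)\}=\mathbb E P_n(E_n(j))$. By independence, $\Pr\{z_n\in E_{n-1}(j-1)\}=\mathbb E P(E_{n-1}(j-1))$. □

Let $b_n\triangleq\mathbb E P(E_n(-1))$, the probability that all ERMs err on a fresh example.

**Lemma 5.** *For $n\ge1$, $v_n\le b_n\le\bar R_n$.*

*Proof.* The upper bound holds because $E_n(-1)\subseteq e(\hat f_n)$. Appending $z_{n+1}$ raises the minimal number of mistakes by one if $z_{n+1}\in E_n(-1)$, and by zero otherwise. Hence $b_n=(n+1)v_{n+1}-nv_n\ge v_n$. □

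For $\kappa\le m/2$, telescoping Lemma 4 along two diagonals gives

$$\mathbb E P(E_m(k))-b_{m-\kappa}=\sum_{n=m-k}^{m}\Gamma_n\big(E_n(n-m+k)\big),\tag{4}$$

$$b_{m+k}-\mathbb E P(E_m(-k-1))=\sum_{n=m+1}^{m+k}\Gamma_n\big(E_n(n-m-\kappa)\big).\tag{5}$$

These identities already yield a coverage bound that holds for all distributions.

**Corollary 6.** *If $\mathcal F$ has star number $s<\infty$, then $\rho_k\le C\kappa\sqrt{s/m}$.*

*Proof.* We may assume $\kappa\le m/2$. Suppose that unions of one or more error sets shatter $t$ examples. Then some $f_0$ errs on none of them, and for each $i$ some $f_i$ errs only on the $i$th. Thus $t\le s$. Exchanging correct and incorrect gives the same bound for intersections.

By (2) and Theorem 1(b), each of the $2k+1$ gaps in (4) and (5) is at most $C\sqrt{s/m}$. By (3), $\rho_k$ is their sum plus $b_{m-\kappa}-b_{m+k}$. By Lemma 5, this last term is at most $\bar R_{m-\kappa}-v_{m-\kappa}\le C\sqrt{d/m}$. □

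Halfspaces in the plane already have infinite star number. To cover them, and to replace each gap by $\gamma$, we need to understand the structure of $G_m(k)$.

## 5. An Isolation Lemma for Low-Error Sets

Without a Bernstein condition, the low-error set need not lie near any fixed hypothesis. We show that it nevertheless consists of few small clusters. The idea is that any one cluster can be made to win by deleting a few of its mistakes, and that such deletions barely change the likelihood of the sample. Since a sample has only one winner, samples with many competing clusters must be rare.

Fix a maximal set $\mathcal F_0\subseteq\mathcal F$ with pairwise distances above $1/m$. By Theorem 1(c), $|\mathcal F_0|\le e^{4\ell}$. For each $f\in\mathcal F$, fix $\pi(f)\in\mathcal F_0$ within distance $1/m$ of $f$.

**Lemma 7** (isolation). *For every $K\ge0$, the set $G_m(K)$ can be covered by $T$ balls of radius $r_K=C\theta\ell(K+\ell)^2/m$, where $\mathbb E T\le C\ln(em)$.*

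*Proof.* Write $L=L_m$ and set

$$a=C_1(K+\ell),\qquad r=C_2\theta\ell a^2/m .$$

The absolute constants $C_1,C_2$ will be large compared with the constant $C_0$ below. We prove the claim with $r_K=15r$.

*Step 1: deletion weights.* For $h\in\mathcal F_0$, define

$$\tau_h(x)\triangleq\min\{\mathrm{dist}(h,f):f\in\mathcal F_0,\ f(x)\ne h(x)\},\qquad \varphi_h(x,y)\triangleq\frac{\mathbb I(h(x)\neq y)}{\max\{r,\tau_h(x)\}} .$$

Then $0\le\varphi_h\le1/r$, and

$$P\varphi_h^2\le\int_r^\infty 2u^{-3}P(\tau_h\le u)\,du\le\frac{2\theta}r .$$

Let $\lambda_h=aP\varphi_h$ and $\hat\lambda_h=aP_m\varphi_h$. Let $\mathrm{dist}_m$ be the empirical distance. We claim that there is an event $\mathcal E$ of probability at least $1-e^{-4\ell}$ on which, for all $f,f'\in\mathcal F$ and $h\in\mathcal F_0$,

$$\mathrm{dist}_m(f,f')\le2\,\mathrm{dist}(f,f')+\frac{C_0\ell}m,\qquad \mathrm{dist}(f,f')\le2\,\mathrm{dist}_m(f,f')+\frac{C_0\ell}m,\tag{6}$$

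$$|\hat\lambda_h-\lambda_h|\le\frac14,\qquad \frac{a^2P_m\varphi_h^2}m\le\frac1{16}.\tag{7}$$

Inequalities (6) follow from Theorem 1(a) and Sauer's lemma. Since $mr\ge\ell$, Bernstein's inequality and a union bound over $\mathcal F_0$ give $|P_m\varphi_h-P\varphi_h|\le C_0\sqrt{\theta\ell/(mr)}$ and $P_m\varphi_h^2\le C_0\theta/r$. These imply (7) when $C_2$ is large.

*Step 2: a budget shared by all hypotheses.* Set $t(h)=0$ if $\lambda_h<1$. Otherwise let $t(h)$ be the power of two in $[\lambda_h,2\lambda_h)$. Since $t(h)\le2a/r\le m/2$, it takes at most $1+\log_2m$ values.

For a sample $S'$, let $\mu_{S'}$ be the distribution on $\mathcal F_0$ that gives $h$ probability proportional to $\exp(-\text{number of mistakes of }h\text{ on }S')$. With $t=t(h)$, define

$$w_h\triangleq m^{-t}\sum_I\mu_{S_m\setminus I}(h)\prod_{i\in I}\frac{\varphi_h(z_i)}{P\varphi_h},$$

where $I$ ranges over ordered $t$-tuples of distinct indices. For $t=0$ this means $w_h=\mu_{S_m}(h)$.

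By independence, each summand has expectation $\mathbb E\mu_{S_{m-t}}(h)$. There are at most $m^t$ summands, so $\mathbb E w_h\le\mathbb E\mu_{S_{m-t(h)}}(h)$. Grouping the hypotheses by the value of $t(h)$ gives

$$\mathbb E\sum_{h\in\mathcal F_0}w_h\le1+\log_2m .\tag{8}$$

*Step 3: a lower bound on $w_h$.* Fix a sample in $\mathcal E$. For $h,f\in\mathcal F_0$, let $u(h,f)$ count the training examples in $e(h)\setminus e(f)$. Put

$$\psi(h,f)\triangleq\frac a{14}\min\Big\{1,\frac{u(h,f)}{mr}\Big\},\qquad Z_h\triangleq\sum_{f\in\mathcal F_0}e^{-L(f)-\psi(h,f)} .$$

We claim that

$$w_h\ge\frac{e^{-L(h)}}{16Z_h}.\tag{9}$$

Call $f$ *relevant* if $L(f)-L(h)\le mr$. The other hypotheses satisfy

$$\sum_{f\text{ not relevant}}e^{L(h)-L(f)}\le|\mathcal F_0|e^{-mr}\le1\le e^{L(h)}Z_h .\tag{10}$$

Every pair of hypotheses satisfies

$$m\,\mathrm{dist}_m(h,f)=2u(h,f)+L(f)-L(h).\tag{11}$$

For relevant $f$, (6) and (11) give $\mathrm{dist}(h,f)\le7\max\{r,u(h,f)/m\}$. Since $\tau_h\le\mathrm{dist}(h,f)$ on $e(h)\setminus e(f)$, it follows that

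$$\hat\lambda_{h,f}\triangleq\frac am\sum_{i:\,z_i\in e(h)\setminus e(f)}\varphi_h(z_i)\ \ge\ 2\psi(h,f).\tag{12}$$

Suppose first that $t=0$. Then $\hat\lambda_{h,f}\le\hat\lambda_h\le5/4$, so $\psi(h,f)\le5/8$ for relevant $f$. With (10), this gives $1/w_h\le(e^{5/8}+1)e^{L(h)}Z_h$, which implies (9).

Suppose now that $t\ge1$. Draw a tuple $J$ of $t$ independent indices, choosing index $i$ with probability proportional to $\varphi_h(z_i)$. Let $\mathcal D$ be the event that these indices are distinct. Let $Q_f$ count the draws that fall in $e(h)\setminus e(f)$, and set

$$Y\triangleq\sum_{f\in\mathcal F_0}e^{L(h)-L(f)-Q_f}.$$

Every drawn example is a mistake of $h$, so $\mu_{S_m\setminus J}(h)=1/Y$ on $\mathcal D$. By the Cauchy–Schwarz inequality,

$$w_h=\Big(\frac{\hat\lambda_h}{\lambda_h}\Big)^t\,\mathbb E_J\frac{\mathbb I(\mathcal D)}Y\ \ge\ \Big(\frac{\hat\lambda_h}{\lambda_h}\Big)^t\,\frac{\Pr_J(\mathcal D)^2}{\mathbb E_JY}.\tag{13}$$

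By (7), the first factor is at least $1-t/(4\lambda_h)\ge1/2$, and $4/5\le t/\hat\lambda_h\le8/3$. A union bound over pairs of draws gives

$$\Pr\nolimits_J(\mathcal D^c)\le\frac{t^2}2\cdot\frac{a^2P_m\varphi_h^2}{m\hat\lambda_h^2}\le\frac29<\frac12 .$$

The variable $Q_f$ is binomial with mean $t\hat\lambda_{h,f}/\hat\lambda_h\ge\frac45\hat\lambda_{h,f}$. For relevant $f$, (12) therefore yields

$$\mathbb E_Je^{-Q_f}\le\exp\big(-\tfrac45(1-e^{-1})\hat\lambda_{h,f}\big)\le e^{-\psi(h,f)} .$$

Together with (10), this gives $\mathbb E_JY\le2e^{L(h)}Z_h$. Substituting in (13) proves (9).

*Step 4: each cluster uses a constant share of the budget.* We have $u(f,f')\le u(f,h)+u(h,f')$, and $\psi$ inherits this inequality. Hence $Z_f\ge e^{-\psi(f,h)}Z_h$. For each $f\in\mathcal F_0$, the probability distribution

$$p_f(h)\triangleq e^{-L(h)-\psi(f,h)}/Z_f$$

thus satisfies $p_f(h)\le e^{-L(h)}/Z_h\le16w_h$.

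Let $f\in\pi(G_m(K))$. By (6), $L(f)-L(h)\le K'\triangleq K+2+C_0\ell$ for all $h$. Since $Z_f\ge e^{-L(f)}$, we have $p_f(h)\le e^{K'-a/14}$ if $u(f,h)\ge mr$, and $p_f(h)\le e^{-mr}$ if $L(h)-L(f)\ge mr$. Both bounds are at most $1/(2|\mathcal F_0|)$ when $C_1,C_2$ are large. Every remaining $h$ lies in $B(f,7r)$, by (11) and (6). Therefore this ball has $p_f$-mass at least $1/2$, and

$$\sum_{h\in\mathcal F_0\cap B(f,7r)}w_h\ge\frac1{32}.$$

Take a maximal subset of $\pi(G_m(K))$ with pairwise distances above $14r$, and let $T$ be its size. The balls of radius $15r$ around its members cover $G_m(K)$. The balls of radius $7r$ are disjoint, so $T\le32\sum_hw_h$ on $\mathcal E$. Outside $\mathcal E$ we use $T\le e^{4\ell}$. By (8), $\mathbb E T\le32(1+\log_2m)+1$. □

The balls in Lemma 7 depend on the sample. We replace them with the cells of a fixed partition, using the exponential shifts of Miller, Peng, and Xu (2013).

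**Lemma 8.** *For every $K\ge0$ there is a partition of $\mathcal F$ into at most $e^{4\ell}$ cells, not depending on the sample, such that each cell $\mathcal C$ satisfies $\Delta\mathcal C\le C\theta^2\ell^2(K+\ell)^2/m$ and the number $N$ of cells meeting $G_m(K)$ satisfies $\mathbb E N\le C\ell$.*

*Proof.* Draw independent standard exponential variables $\zeta_h$, $h\in\mathcal F_0$. Assign $f\in\mathcal F$ to the $h$ that maximizes the score $\zeta_h-\mathrm{dist}(f,h)/r_K$.

With probability at least $1/2$, all the $\zeta_h$ are at most $5\ell$. Since $\pi(f)$ has score at least $-1$ at $f$, the cell of $h$ then lies in $B(h,6\ell r_K)$. Its disagreement mass is at most $6\theta\ell r_K$, as required.

If the cell of $h$ meets a given ball $B(f,r_K)$, then the score of $h$ at $f$ is within 2 of the maximum. For every real $u$, $\Pr\{\zeta_h\ge u-2\}\le e^2\Pr\{\zeta_h>u\}$. Conditioning on the other variables shows that the cell meets the ball with probability at most $e^2$ times the probability that $f$ is assigned to $h$. So the ball meets at most $e^2$ cells on average.

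Averaging over both the sample and the shifts gives $\mathbb E N\le e^2\mathbb E T$. Hence some choice of shifts, all at most $5\ell$, has $\mathbb E N\le2e^2\mathbb E T$. □

## 6. The Linear Law

**Theorem 9.** *For every class of VC-dimension $d$, every distribution $P$, and all $m\ge1$ and $k\ge0$, both $\rho_k^+$ and $\rho_k^-$ satisfy*

$$k\gamma-\xi\ \le\ \rho_k^\pm\ \le\ (k+1)\gamma+\xi,\qquad \xi\triangleq C\Big(\ell\sqrt{\frac{\kappa^3\gamma}m}+\frac{\kappa^2\theta^2\ell^5}m\Big).$$

*In particular, $\xi=o(\kappa\gamma)$ whenever $\kappa=o\big(m\gamma/(\theta^2\ell^5)\big)$. For all $k$,*

$$\rho_k\le C\big(\kappa\gamma+\kappa^2\theta^2\ell^5/m\big).\tag{14}$$

*Proof.* Write $\Lambda=\theta^2\ell^5/m$, and assume first that $\kappa\le m/2$. Apply Lemma 8 with $K=4\kappa$, and fix a representative of each cell. Let $W_n(i)$ be the union of $DIS(\mathcal C)$ over the cells $\mathcal C$ that meet $G_n(i)$. With $W=W_m(4\kappa)$,

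$$\nu\triangleq\mathbb E P(W)\le C\kappa^2\Lambda .$$

*Step 1: thickening the level sets.* Consider either of the diagonals in (4) and (5), including its starting point:

$$j_n=n-m+k\quad(m-\kappa\le n\le m),\qquad\text{or}\qquad j_n=n-m-\kappa\quad(m\le n\le m+k).$$

By (2), $E_n(j_n)$ is the union or the intersection of the error sets of $G_n(i_n)$, where $i_n=\max\{j_n,-j_n-1\}\le k$. On both diagonals $i_n+|n-m|\le k+1$, so (1) gives $G_n(i_n)\subseteq G_m(k+1)$.

For a sign $\sigma\in\{\pm1\}$, put

$$K_n\triangleq2\kappa+\sigma(n-m),\qquad A_n\triangleq E_n(j_n)\cup W_n(K_n).$$

Then $K_n\ge i_n$, and $G_n(K_n)\subseteq G_m(4\kappa)$ by (1). In particular,

$$0\le\mathbb E P(A_n)-\mathbb E P(E_n(j_n))\le\nu .\tag{15}$$

By (1) again, $W_n(K_n)$ increases with $n$ if $\sigma=1$ and decreases with $n$ if $\sigma=-1$. With Lemma 4, this shows that $z_n\in A_{n-1}$ implies $z_n\in A_n$ when $\sigma=1$, and that the converse holds when $\sigma=-1$. Since $A_n$ is a symmetric function of $S_n$, we obtain

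$$\mathbb E P(A_n)-\mathbb E P(A_{n-1})\ \begin{cases}\ge\Gamma_n(A_n),&\sigma=1,\\ \le\Gamma_n(A_n),&\sigma=-1.\end{cases}\tag{16}$$

*Step 2: each thickened set has gap close to $\gamma$.* Outside $W_n(K_n)$, every member of $G_n(i_n)$ agrees with the representative of its cell. So $A_n$ is the union of two sets. One is a union of at most $N$ sets $DIS(\mathcal C)$. The other is a union or intersection of at most $N$ error sets of representatives.

For an integer $q\ge1$, let $\mathcal A_q$ be the family of all sets of this form with $q$ in place of $N$. It does not depend on the sample and has at most $e^{Cq\ell}$ members. Let $\mathcal B_q$ consist of the sets $A\setminus e(f)$ and $e(f)\setminus A$, where $f\in\mathcal F$ and $A$ is either in $\mathcal A_q$ or is an error set. By Sauer's lemma, $\mathcal B_q$ has at most $e^{Cq\ell}$ traces on $2n\le3m$ points.

Apply Theorem 1(a) to each $\mathcal B_q$ with $\delta=2^{-q}/m$. Outside the set $H\triangleq DIS(G_m(k+1))\cup W$, the sets $A_n$ and $e(\hat f_m)$ coincide. Hence, with probability at least $1-1/m$,

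$$\big|(P-P_n)(A_n)-(P-P_n)(e(\hat f_m))\big|\le C\Big(\sqrt{\frac{P(H)N\ell}m}+\frac{N\ell}m\Big).$$

The same holds with $e(\hat f_n)$ in place of $A_n$, because $\hat f_n\in G_m(k+1)$. Moreover, $P_n$ and $P_m$ differ by at most $\kappa/m$ on every set. Taking expectations and using the Cauchy–Schwarz inequality gives

$$|\Gamma_n(A_n)-\gamma|\le\omega,\qquad|\bar R_n-v_n-\gamma|\le\omega,\qquad|v_n-v_m|\le\omega,\tag{17}$$

where

$$\omega\triangleq C\Big(\ell\sqrt{\frac{\rho_{k+1}+\nu}m}+\frac{\ell^2+\kappa}m\Big).$$

*Step 3: telescoping.* Sum (16) along each diagonal, once for each sign. By (15) and (17),

$$\big|\mathbb E P(E_m(k))-b_{m-\kappa}-\kappa\gamma\big|\le\nu+\kappa\omega,$$

$$\big|b_{m+k}-\mathbb E P(E_m(-k-1))-k\gamma\big|\le\nu+k\omega .$$

For $n\in\{m-\kappa,m+k\}$, Lemma 5 and (17) give $-2\omega\le\bar R_m-b_n\le\gamma+2\omega$. Substituting in (3), we find that $\rho_k^\pm$ is within $\nu+3\kappa\omega$ of the interval $[k\gamma,\kappa\gamma]$. Since $\nu\le C\kappa^2\Lambda$ and $\ell^2/m\le\Lambda$,

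$$k\gamma-\xi'\le\rho_k^\pm\le\kappa\gamma+\xi',\qquad \xi'\triangleq C\big(\kappa\ell\sqrt{\rho_{k+1}/m}+\kappa^2\Lambda\big).\tag{18}$$

If $\kappa>m/2$, then $2\kappa^2\Lambda\ge\kappa$ and (18) is trivial. So (18) holds for all $k$.

*Step 4: eliminating $\rho_{k+1}$.* Adding the two upper bounds in (18) and using the arithmetic–geometric mean inequality gives

$$\rho_k\le2\kappa\gamma+C\kappa^2\Lambda+\tfrac12\rho_{k+1}.$$

The sequence $(\rho_k)$ is bounded, so iteration yields

$$\rho_k\le\sum_{i\ge0}2^{-i}\big(2(\kappa+i)\gamma+C(\kappa+i)^2\Lambda\big)\le C(\kappa\gamma+\kappa^2\Lambda).$$

This is (14). Applying it to $\rho_{k+1}$ in (18) shows that $\xi'\le\xi$. □

We first apply the theorem to the two problems treated by Wiener and El-Yaniv (2015, Corollaries 12 and 14), now with no condition on the labels.

**Corollary 10.** *Consider linear classifiers under a finite Gaussian mixture, or axis-aligned rectangles of mass at least $\lambda>0$ under a product density. For every conditional distribution of the labels,*

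$$\rho_k\le C\kappa\sqrt{d/m}+\kappa^2\,\mathrm{polylog}(m)/m .$$

*Furthermore, take $k=\lfloor Cn\sqrt{d/m}/\delta\rfloor$. With probability at least $1-\delta$, LESS($k$) agrees with $\hat f_{m+n}$ on every accepted point, and*

$$\rho_k\le C\Big(\sqrt{\frac dm}+\frac{dn}{\delta m}\Big)+\mathrm{polylog}(m)\Big(\frac1m+\frac{n^2}{\delta^2m^2}\Big).$$

*The polylogarithmic factors depend on $d$ and on the number of components or on $\lambda$.*

*Proof.* In both cases the disagreement coefficient at scale $1/m$ is at most $\mathrm{polylog}(m)$, uniformly over its center (Wiener & El-Yaniv, 2015, Theorems 11 and 13 and Lemma 16). Apply (14), Theorem 1(b) and Lemma 3. □

So for fixed $\delta$, the rejected mass vanishes for adversarial horizons up to $\sqrt m/\mathrm{polylog}(m)$ and for random horizons up to $m/\mathrm{polylog}(m)$. Next, the worst-case rate at small thresholds is set by the VC-dimension, even though Corollary 6 involves the star number.

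**Corollary 11.** *If $s<\infty$ and $1\le k\le c\sqrt{dm}/(s^2\ell^5)$, then $\sup_P\rho_k=\Theta(k\sqrt{d/m})$.*

*Proof.* The upper bound follows from (14) and $\theta\le s$. For the lower bound, put equal mass on $d$ shattered points and label them by fair coins. If $\Sigma_i$ is the sum of the training labels at the $i$th point, then $\gamma=\sum_i\mathbb E|\Sigma_i|/(2m)=\Omega(\sqrt{d/m})$. For small enough $c$ we have $\xi\le k\gamma/2$, and Theorem 9 gives $\rho_k\ge k\gamma$. □

Finally, consider the probability of a mistake given acceptance, over both the sample and the test point:

$$\bar R^{(k)}\triangleq\frac{\bar R_m-\rho_k^-}{1-\rho_k}.$$

**Corollary 12.** *If $\eta\triangleq\big((1-2R^*)k-2\big)\gamma-\xi$ is positive, then $\bar R^{(k)}\le R^*-\eta$.*

*Proof.* Since $\bar R_m\le R^*+\gamma$, Theorem 9 gives

$$\bar R_m-\rho_k^--R^*(1-\rho_k)\le\gamma-(1-R^*)\rho_k^-+R^*\rho_k^+\le-\eta .$$

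The left side would be zero if $\rho_k=1$. Hence $0<1-\rho_k\le1$, and we may divide by it. □

When $R^*<1/2$, in the range where $\xi$ is negligible, a slack of $O(1/(1-2R^*))$ mistakes therefore brings the error on accepted points below $R^*$.

## 7. Examples and Tightness

**The range of the law is wide for smooth noisy problems.** Let the two classes be equally likely Gaussians with distinct means and a common nonsingular covariance. Let $f^*$ be the optimal halfspace, and let $f$ be its translate by a small distance $t\ge1/m$. Then

$$m\gamma\ge m(R^*-v_m)\ge\mathbb E\max\{0,L_m(f^*)-L_m(f)\}.$$

The difference $L_m(f^*)-L_m(f)$ is a sum of $m$ i.i.d. variables in $\{-1,0,1\}$, with mean $-\Theta(t^2)$ and variance $\Theta(t)$. Comparing second and fourth moments shows that the centered sum has expected absolute value $\Omega(\sqrt{mt})$. Hence $m\gamma\ge\Omega(\sqrt{mt})-O(mt^2)$. Taking $t$ to be a small multiple of $m^{-1/3}$ gives $m\gamma=\Omega(m^{1/3})$. The remainder is thus negligible for all $k\le m^{1/3}/\mathrm{polylog}(m)$.

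**Both constants are attained.** Let $\mathcal F$ consist of the two constant classifiers, and let the labels be fair coins with sum $\Sigma$. Then $\rho_k=\Pr\{|\Sigma|\le k\}$ and $\gamma=\mathbb E|\Sigma|/(2m)\sim(2\pi m)^{-1/2}$. Each fixed value of $\Sigma$ with the parity of $m$ has probability asymptotic to $2\gamma$. For fixed $k$, the ratio $\rho_k/\gamma$ therefore tends to $2k+2$ along $m\equiv k\pmod 2$, and to $2k$ along the other $m$.

**The range cannot extend beyond $m\gamma$.** Let $\mathcal F$ consist of two hypotheses that differ at one point of mass $p\ge1/m$, again with fair labels. Here $\theta=1$ and $\gamma=\Theta(\sqrt{p/m})$. For all $k$ we have $\rho_k\le p=O(m\gamma^2)$. Thus $\rho_k=o(k\gamma)$ once $k/(m\gamma)\to\infty$. As $p$ varies, this covers every order of magnitude of $\gamma$ between $1/m$ and $1/\sqrt m$.

**The remainder must involve $\theta$.** Let $\mathcal F$ consist of the all-negative classifier and the indicators of $s\ge2$ single points, so that $d=1$. Take $k\ge C\ln s$, and give each of these points mass $p=ck^2/(m\ln s)$, with $m$ large enough that $sp\le1$. Put the remaining mass on one more point, and use fair labels. Then $\theta=s$.

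By Bernstein's inequality, the label sums at the $s$ points satisfy $\mathbb E\max_i|\Sigma_i|\le k/4$. Hence $\gamma\le k/(4m)$, and $G_m(k)=\mathcal F$ with probability at least $1/2$. It follows that

$$\rho_k\ge\frac{sp}2=\Omega\Big(\frac{\theta k^2}{m\ln\theta}\Big),\qquad\text{whereas}\qquad(2k+2)\gamma\le\frac{k^2}m .$$

## 8. Related Work

Pointwise-competitive classification began in the realizable case (El-Yaniv & Wiener, 2010). The agnostic strategy and the disbelief index are due to Wiener and El-Yaniv (2015). Gelbhart and El-Yaniv (2019) removed the Bernstein condition and obtained a rejection bound of order $\theta(R^*+\ell/m)$. Both agnostic analyses enclose the low-error set in one ball around the risk minimizer. They use thresholds large enough to capture that minimizer, so their guarantee is stronger than a finite-horizon one. By Lemma 3, a threshold of $m\gamma/\delta$ already suffices for that purpose. For polylogarithmic $\theta$ and fixed $\delta$, Theorem 9 describes the smaller thresholds up to a polylogarithmic factor of this value.

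Balcan, Blum, Hanneke, and Sharma (2022) use agreement regions of low-error sets to certify predictions under data poisoning, and prove that these regions are optimal. Lemma 2 is a simple statement of the same kind. The empirical version of $\Delta G_m(k)$ is called *ambiguity* by Marx, Calmon, and Ustun (2020), who compute it by integer programming.

The closest theorem that allows non-unique risk minimizers is due to Caponnetto and Rakhlin (2006). For Donsker classes, they prove that the diameter of the set of $o(m^{-1/2})$-minimizers tends to zero in probability, with a power rate under additional assumptions. A diameter concerns one pair of hypotheses at a time, whereas the rejected region is a union over all pairs and can be much larger. Buzaglo and Hazan, in 2026 work restated by Okoroafor (2026, Appendix A.2), bound the disagreement region of nearly leading hypotheses under an added Gaussian perturbation. Our result concerns the unperturbed ERM and is two-sided on each distribution. We know of no earlier result that identifies the leading term of the rejected mass.

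The link between overfitting and sensitivity to one example is classical. It underlies covariance penalties (Efron, 2004) and the identity between the generalization gap and average stability (Shalev-Shwartz, Shamir, Srebro, & Sridharan, 2010). For Gaussian regression, Mikkelsen and Hansen (2018) express the degrees of freedom spent on model selection through the boundaries where the selected model changes. Lemma 4 uses the exchangeability argument behind such stability identities and behind the sampling lemma of Gärtner and Welzl (2001), applied to every level of the disbelief index.

The signed disbelief is the threshold that appears in the proof of the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987). Counting configurations by moving weights in favor of a candidate minimizer is the idea of Ta-Shma's (2015) proof of that lemma. Those arguments rely on independent random weights on a finite ground set. In Lemma 7 the only randomness is the sample, and the deletion weights must work at all distances simultaneously.

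## 9. Concluding Remarks

The initial part of the risk-coverage curve of the disbelief index is determined by the risk of the ERM and by how much it overfits. The rejected points behave, on average, like coin flips, even when the labels are a deterministic function outside the class.

The result has three limitations. First, it concerns expectations, and this is unavoidable, since for two constant classifiers the rejected mass is always zero or one. Second, when $\gamma$ is within a polylogarithmic factor of $1/m$, as in the realizable case, the remainder may dominate and leave only the upper bound. Third, the analysis assumes exact empirical risk minimization, so it does not cover the SVM heuristic of Wiener and El-Yaniv.

We have not optimized the factor $\theta^2\ell^5$. The last example of Section 7 shows that at least $\theta/\ln\theta$ is needed. Does a factor linear in $\theta$ suffice?
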